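# A note on the block size needed to estimate the differential entropy by wavelet plug-in methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the differential entropy of a density on $[0,1]^d$ can be estimated by the entropy of a wavelet shrinkage estimator of unit mass. The density is bounded above and away from zero, and lies in a Besov ball $\mathbf B^s_{r,q}(M)$ with $s>d/r$. Every rule that pools about $L\le n$ neighbouring coefficients per level has a maximal error of order at least $n^{-1/2}+(n\sqrt L)^{-2s/(2s+d)}$. We prove this for the Haar basis, where we also show that it is sharp, and for sufficiently smooth Daubechies bases when $L\le n^\beta$ with $\beta<4s/d$. In these bases, and for $s<d/2$, the hard thresholding estimator of Chesneau, Navarro and Serea has the exact rate $(\log n/n)^{2s/(2s+d)}$. No term-by-term rule that converges polynomially faster at the uniform density improves on this rate.

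*Keywords:* entropy; plug-in estimator; block thresholding; lower bound; adaptation

*Classification:* 62G07, 62G20

## 1. Introduction

The differential entropy of a probability density $f$ on $[0,1]^d$ is
$$H(f)=-\int f(\mathbf x)\log f(\mathbf x)\,d\mathbf x .$$
Suppose that $f\ge c_*>0$. Any estimator $\hat f$ of $f$, built from $n$ observations, then yields the plug-in estimator
$$\hat H=-\int_{\{\hat f\ge c_*/2\}}\hat f(\mathbf x)\log \hat f(\mathbf x)\,d\mathbf x. \tag{1.1}$$
[Chesneau *et al.* (2017)] took for $\hat f$ the hard thresholding wavelet estimator. For bounded densities in $\mathbf B^s_{r,q}(M)$, $s>d/r$, they bounded $(\mathbb E|\hat H-H(f)|^p)^{1/p}$ by a rate which is at best $(\log n/n)^{s/(2s+d)}$, and left optimality open. We ask how far this can be improved, either by a finer analysis or by another shrinkage rule.

Over Hölder balls of densities bounded above and below, the unrestricted minimax rate is $n^{-1/2}+n^{-4s/(4s+d)}$. It is attained by explicit bias corrections; see [Birgé and Massart (1995)], [Laurent (1996)], [Kerkyacharian and Picard (1996)] and, for adaptation, [Mukherjee *et al.* (2015)].

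Less is known about plug-in estimators. [Goldstein and Messer (1992)] studied undersmoothing, and [Bickel and Ritov (2003)] found obstructions for large families of linear functionals. [Han *et al.* (2020), Theorem 3] determined the entropy risk of fixed-bandwidth kernel plug-in estimators when $f$ may vanish. [McGrath and Mukherjee (2022)] treated linear wavelet projections for a doubly robust functional. Closest in spirit is [Cai (2008)], who showed that rate-adaptive estimation of the function itself requires pooling about $\log n$ coefficients. We know of no lower bound for the entropy that covers all nonlinear term-by-term or block rules.

This note makes three contributions, all for densities bounded above and below and for $s>d/r$.

Firstly, we bound from below the risk of every wavelet estimator of unit mass that pools about $L\le n$ neighbouring coefficients per level. The bound is $n^{-1/2}+(n\sqrt L)^{-2s/(2s+d)}$, with an additional logarithmic factor for estimators that are polynomially faster at the uniform density. It holds for the Haar basis, and for smooth bases when $L\le n^\beta$, $\beta<4s/d$.

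Secondly, for $s<d/2$ we show that the estimator of [Chesneau *et al.* (2017)] has the exact rate $(\log n/n)^{2s/(2s+d)}$. This at least doubles the known exponent, and it is optimal among adaptive term-by-term rules.

Thirdly, for the Haar basis we construct block rules that attain the two lower bounds, for $L\le n$ and $L\le n/\log n$ respectively. In particular, for $d/4\le s<d/2$, the rate $n^{-1/2}$ is attainable if and only if $L$ is at least of order $n^{(d-2s)/(2s)}$. Logarithmic blocks suffice for the density, but its entropy requires polynomial ones.

Section 2 presents the inequality behind the lower bounds. Section 3 contains the estimators and the main results, and Section 4 draws some consequences. The proofs are collected in Section 5.

## 2. A general lower bound

**2.1 Notations and assumptions.** We observe iid vectors $\mathbf X_1,\dots,\mathbf X_n$ with density $f$, and we make the following assumption.

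**(A):** $c_*\le f\le C_*$ on $[0,1]^d$, where $0<c_*<1<C_*$ are fixed.

We write $\|\cdot\|_p$ for the norm of $\mathbb L_p([0,1]^d)$, and $[Z]_p=(\mathbb E|Z|^p)^{1/p}$ for a random variable $Z$. The letters $c$ and $C$ denote positive constants that do not depend on $n$, $L$, $f$ or the shrinkage rule. The *cells* of level $j$ are the $N_j=2^{jd}$ dyadic cubes of side $2^{-j}$.

**2.2 An auxiliary result.** Fix a level $j$, a number $0<\rho\le1/8$, and a function $h$ on $[0,1]^d$ with $|h|\le1$ and $\int h=0$. Let $h_I$ be $h$ transported to the cell $I$ by translation and dilation, and set
$$f_\xi=1+\rho\sum_I\xi_Ih_I. \tag{2.1}$$
We consider three laws for the sample. Under $\mathbb P_0$ it is uniform. Under $\mathbb P_1$ and $\mathbb P_2$ it is drawn from $f_\xi$, with iid coefficients $\xi_I$:

- under $\mathbb P_1$, $\xi_I=\pm1$ with probability $1/2$ each;
- under $\mathbb P_2$, $\xi_I=\pm4$ with probability $1/16$ each, and $\xi_I=0$ otherwise.

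Let $\mathcal L$ be the $\sigma$-field that records the cell of each observation, and let $K_I$ be the number of observations in $I$.

**Proposition 2.1.** *Let $\mathcal S$ be a set of cells. Let $Z\ge0$ be a bounded random variable that depends only on $\mathcal L$ and on the observations falling in the cells of $\mathcal S$. Then, with an absolute constant $C$,*
$$\mathbb E_1(Z|\mathcal L)^2\le \exp\Big(C\sum_{I\in\mathcal S}\min\big(K_I\rho^2,\,K_I(K_I-1)\rho^4\big)\Big)\,\mathbb E_0(Z|\mathcal L)\,\mathbb E_2(Z|\mathcal L).$$

Thus a nonnegative local statistic that is small under $\mathbb P_0$ and responds to $\mathbb P_1$ must overreact to $\mathbb P_2$. Sign mixtures go back to [Ingster (1987)], and the proposition plays the role of the constrained risk inequality of [Brown and Low (1996)]. That inequality uses a second moment under $\mathbb P_0$. The third law allows us to work with first moments only, and these add up over space.

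## 3. Wavelet plug-in estimators

**3.1 Wavelet bases and Besov balls.** We use the tensor product Daubechies basis on $[0,1]^d$, with the boundary correction of [Cohen *et al.* (1993)]. Its elements are $\Phi_{\tau,\mathbf k}$ and $\Psi_{j,\mathbf k,u}$, where $j\ge\tau$, $\mathbf k\in\{0,\dots,2^j-1\}^d$ and $1\le u<2^d$. Let $V_j$ be the span of the scaling functions $\Phi_{j,\mathbf k}$. Fix $C_0$ such that $\Psi_{j,\mathbf k,u}(\mathbf x)=0$ when $|2^j\mathbf x-\mathbf k|_\infty>C_0$.

For $1\le r,q\le\infty$ and $M>0$, we say that $f\in\mathbf B^s_{r,q}(M)$ if its wavelet coefficients satisfy
$$\Big\|\Big(2^{j(s+d/2-d/r)}\|(\beta_{j,\mathbf k,u})_{\mathbf k,u}\|_{\ell_r}\Big)_{j\ge\tau}\Big\|_{\ell_q}\le M .$$
Throughout, $s>d/r$ and the basis is of one of two kinds:

- the *Haar* basis;
- a *smooth* basis, with $R$ vanishing moments and a scaling function of class $C^\varrho$, where $\varrho$ is an integer and $s<\varrho\le R$.

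Let $\mathcal F$ be the set of densities in $\mathbf B^s_{r,q}(M)$ that satisfy (A). With $\hat H$ as in (1.1), set
$$\mathcal R_p(\hat f)=\sup_{f\in\mathcal F}\,[\hat H-H(f)]_p,\qquad 1\le p<\infty .$$

**3.2 The width of an estimator.** The empirical coefficients $\hat\alpha_{j,\mathbf k}$ and $\hat\beta_{j,\mathbf k,u}$ are the sample means of $\Phi_{j,\mathbf k}$ and $\Psi_{j,\mathbf k,u}$. For convenience, $n$ is a multiple of 3 and the sample is split into three equal parts. A rule may use the empirical coefficients of each part separately.

**Definition 3.1.** An estimator $\hat f$ has *width* $L\ge1$ if:

1. $\int\hat f=1$, and $\hat f$ takes its values in a space $V_j$ with $N_j\le n^2$;
2. for each $\mathbf x$, $\hat f(\mathbf x)$ is a measurable function of the empirical scaling coefficients of level $\tau$ and of the empirical wavelet coefficients, of all levels $j$, with $|2^j\mathbf x-\mathbf k|_\infty\le L^{1/d}+C_0$.

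These functions are otherwise arbitrary and may depend on $n$ and on $\mathcal F$. Projection estimators and all term-by-term rules for the wavelet coefficients have width 1. Rules acting on cubic blocks of $L$ positions, as in [Hall *et al.* (1998)], have width $L$. A threshold tuned on a whole level counts as pooling that level.

*Remark 3.1.* Unit mass is automatic when the scaling coefficients are left unchanged. We impose it because adding a constant to $\hat f$ shifts $\hat H$, which would allow a bias correction to pass for a plug-in estimator.

**3.3 Lower bounds.** Set
$$\varphi_n(L)=\Big(\frac1{n\sqrt L}\Big)^{\frac{2s}{2s+d}},\qquad 
\varphi_n^*(L)=\bigg(\frac1n\Big(\sqrt{\frac{\log n}L}+\frac{\log n}L\Big)\bigg)^{\frac{2s}{2s+d}} .$$

**Theorem 3.1.** *Let $1\le L\le n$. If the basis is smooth, suppose also that $L\le n^\beta$ for a fixed $\beta<4s/d$. For $n$ large enough, every estimator $\hat f$ of width $L$ satisfies the following.*

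(i) $\mathcal R_1(\hat f)\ge c\,(n^{-1/2}+\varphi_n(L))$.

(ii) *If $\mathbb E_0|\hat H|\le n^{-\eta}\varphi_n(L)$ for a fixed $\eta>0$, then $\mathcal R_1(\hat f)\ge c\,(n^{-1/2}+\varphi^*_n(L))$.*

The uniform density has entropy 0 and belongs to every Besov ball. Hence (ii) applies to any estimator that adapts to some smoother ball by converging there polynomially faster than $\varphi_n(L)$.

**3.4 Hard thresholding.** Let $N_{j_1}\asymp n/\log n$ and $\lambda=\kappa\sqrt{\log n/n}$. For a primary level $j_*\ge\tau$, consider
$$\hat f=\sum_{\mathbf k}\hat\alpha_{j_*,\mathbf k}\Phi_{j_*,\mathbf k}+\sum_{j=j_*}^{j_1}\sum_{\mathbf k,u}\hat\beta_{j,\mathbf k,u}\mathbf 1_{\{|\hat\beta_{j,\mathbf k,u}|\ge\lambda\}}\Psi_{j,\mathbf k,u}. \tag{3.1}$$
This estimator has width 1. With $j_*$ fixed, it is that of [Chesneau *et al.* (2017)].

**Theorem 3.2.** *Let $p\ge1$, and let $\hat f$ be (3.1) with $\kappa$ large enough.*

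(i) *Let $j_*$ be fixed. Then $\mathcal R_p(\hat f)\asymp(\log n/n)^{2s/(2s+d)}$ if $s<d/2$, and $\mathcal R_p(\hat f)\le C\sqrt{\log n/n}$ if $s>d/2$. Moreover, $\mathbb E_0|\hat H|\le Cn^{-1/2}$.*

(ii) *If $N_{j_*}\asymp n^{\max(1/2,\,d/(2s+d))}$, then $\mathcal R_p(\hat f)\le C(n^{-1/2}+\varphi_n(1))$.*

**3.5 A block rule.** We now take the Haar basis. The idea is to rescale each block so that it removes the estimated amount of entropy. Thresholding of estimated block energies is borrowed from the theory of quadratic functionals; see [Cai and Low (2006)].

Round $L$ down to a power of $2^d$. The *blocks* of level $j$ are the dyadic cubes made of $L_j=\min(L,N_j)$ cells of level $j$. Let $j_0,j_2,j_3$ be the largest levels such that
$$N_{j_0}\le\sqrt n,\qquad N_{j_2}\le n/\log^2n,\qquad N_{j_3}\le n\sqrt L/\log^2n .$$
Let $I_j(\mathbf x)$ be the cell of level $j$ containing $\mathbf x$, and put $a_{t,\mathbf x}=2^{-d}(1-t)\mathbf 1_{I_j(\mathbf x)}+t\mathbf 1_{I_{j+1}(\mathbf x)}$. For $j\le j_2$, define the weight
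$$W_j(\mathbf x)=\frac{n/3+1}{N_{j+1}}\int_0^1\!\!\int_0^1(1-t)\prod_{i\in\text{part }3}\big(1-w\,a_{t,\mathbf x}(\mathbf X_i)\big)\,dw\,dt .$$
For $j>j_2$, set $W_j=W_{j_2}$. Let $\hat g_j^{(1)}$ and $\hat g_j^{(2)}$ be the function $\sum_{\mathbf k,u}\hat\beta_{j,\mathbf k,u}\Psi_{j,\mathbf k,u}$ computed on parts 1 and 2, and put
$$T_{j,B}=\int_B\hat g^{(1)}_j\hat g^{(2)}_jW_j .$$
For $j_0\le j\le j_3$, we consider two choices of a target $A_{j,B}\ge0$.

**(a)** *Known smoothness.* Set $A_{j,B}=\max(T_{j,B},0)$ if $s<d/2$ and $N_j\le\varphi_n(L)^{-d/(2s)}$. Otherwise set $A_{j,B}=0$.

**(b)** *Unknown smoothness.* Set $A_{j,B}=T_{j,B}\mathbf 1_{\{T_{j,B}>t_j\}}$, where $t_j=\kappa(\sqrt{L_j\log n}+\log n)/n$.

Let $v_j=(\hat g_j^{(1)}+\hat g_j^{(2)})/2$ for $j\le j_2$. For $j>j_2$, let $v_j=N_j^{-1/2}\sum_{\mathbf k}\Psi_{j,\mathbf k,1}$, which takes the values $\pm1$.

Start from the histogram $\hat f_{j_0}$ of level $j_0$. On each block $B$ of level $j$, set $\hat f_{j+1}=\hat f_j+c_{j,B}v_j$, where $c_{j,B}$ is the smallest nonnegative number such that $\hat f_{j+1}\ge0$ on $B$ and
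$$\int_B\big(\hat f_{j+1}\log\hat f_{j+1}-\hat f_j\log\hat f_j\big)=A_{j,B}. \tag{3.2}$$
If there is no such number, set $c_{j,B}=0$. Finally, let $\hat f=\hat f_{j_3+1}$.

This is a probability density. The blocks containing a given point are nested, and the count in a cell is determined by the Haar coefficients of its ancestors. Hence $\hat f$ has width $L$.

**Theorem 3.3.** *Let $p\ge1$, let the basis be the Haar basis, and let $n$ be large enough.*

(i) *If $L\le n$, choice (a) gives $\mathcal R_p(\hat f)\le C(n^{-1/2}+\varphi_n(L))$.*

(ii) *If $L\le n/\log n$, choice (b) with $\kappa=\kappa(p,d,c_*,C_*)$ large enough gives $\mathcal R_p(\hat f)\le C(n^{-1/2}+\varphi^*_n(L))$ and $\mathbb E_0|\hat H|\le Cn^{-1/2}$.*

## 4. Consequences

Let $d/r<s<d/2$ and $a=2s/(2s+d)$. The table gives the exact order of the smallest risk $\mathcal R_p$ for the Haar basis. The last column is restricted to estimators with error $O(n^{-1/2})$ at the uniform density, and it is attained without knowledge of $s,r,q,M$.

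| Width $L$ | Best rate | Best adaptive rate |
|---|---|---|
| $1$ | $n^{-a}$ | $(\log n/n)^a$ |
| $\log n$ | $(n\sqrt{\log n})^{-a}$ | $n^{-a}$ |
| $n^b$, $\ 0<b<\min(1,\frac{d-2s}{2s})$ | $n^{-a(1+b/2)}$ | $(\log n)^{a/2}\,n^{-a(1+b/2)}$ |

The first row also holds for smooth bases. For smooth bases and growing $L$, we prove only the lower bounds.

For $d/4\le s<d/2$ and the Haar basis, the rate $n^{-1/2}$ is attainable exactly when $L\ge cn^{(d-2s)/(2s)}$. This width is also necessary for smooth bases when $s>d/4$. For instance, $d=1$ and $s=1/3$ require blocks of about $\sqrt n$ coefficients. For $s<d/4$, no Haar rule of width $L\le n$ reaches the rate $n^{-4s/(4s+d)}$, because $3s/(2s+d)<4s/(4s+d)$.

## 5. Proofs

We write $\sigma=s/d$ and $\varepsilon(z)=\sqrt{z/L}+z/L$, and we take $n$ large. The function
$$\chi(y)=y\log y\,\mathbf 1_{\{y\ge c_*/2\}}-y+1$$
is nonnegative on $\mathbb R$, and $-\hat H=\int\chi(\hat f)$ whenever $\int\hat f=1$.

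**Proof of Proposition 2.1.** Since $\int h=0$, the cells of the observations are iid uniform whatever $\xi$ is. Given $\mathcal L$, the configurations in distinct cells are therefore independent under each of the three laws.

Consider a cell with $K$ observations, at which $h_I$ takes the values $h_1,\dots,h_K$. Its likelihood ratios with respect to $\mathbb P_0$ are $\Lambda_1=E(\rho)$ and $\Lambda_2=\frac78+\frac18E(4\rho)$, where
$$E(\theta)=\frac12\sum_\pm\prod_i(1\pm\theta h_i)=\prod_i(1-\theta^2h_i^2)^{1/2}\,\cosh\Big(\sum_i\operatorname{artanh}(\theta h_i)\Big).$$
By the Cauchy–Schwarz inequality, it suffices to show that
$$\log(\Lambda_1^2/\Lambda_2)\le C\min\big(K\rho^2,K(K-1)\rho^4\big). \tag{5.1}$$
If $K\le1$, both ratios equal 1. Let $K\ge2$, and put
$$b=-\tfrac12\sum_i\log(1-16\rho^2h_i^2),\qquad y=\tfrac14\sum_i\operatorname{artanh}(4\rho h_i),\qquad y'=\sum_i\operatorname{artanh}(\rho h_i).$$
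Taylor's formula gives $0\le b\le CK\rho^2$, $\delta:=|y-y'|\le CK\rho^3$ and
$$\Lambda_1^2\le e^{-b/8+CK\rho^4}\cosh^2y' .$$
Let $t=|\tanh y|$. We have $\cosh4y=1+8\sinh^2y\cosh^2y$, $\ \frac78+\frac18e^{-b}\ge e^{-b/8}$ and $\sinh^2y\ge t^2+t^4$. Therefore
$$\Lambda_2=\tfrac78+\tfrac18e^{-b}\cosh 4y\ \ge\ Q\,e^{-b/8}\cosh^2y,\qquad Q=1-t^2+e^{-b}(t^2+t^4).$$
Since $Q\ge e^{-b}$ and $\log\cosh$ is 1-Lipschitz, the left side of (5.1) is at most $CK\rho^4+2\delta+b\le CK\rho^2$. If $b>1/2$, then $K\rho^2\ge c$ and (5.1) follows.

If $b\le1/2$, then $Q\ge(1-bt^2)(1+t^4/2)$, so $\log Q\ge-2bt^2+t^4/4$. Also $\log\cosh y'\le\log\cosh y+t\delta+\delta^2/2$. Young's inequality yields
$$\log(\Lambda_1^2/\Lambda_2)\le CK\rho^4+\delta^2+2t\delta+2bt^2-\frac{t^4}4\le C(K\rho^4+\delta^2+\delta^{4/3}+b^2)\le CK^2\rho^4 .$$
This proves (5.1). □

The next lemma shows that coarse coefficients in a smooth basis carry almost no information about a suitable fine perturbation. It combines Lindeberg's replacement method with a classical splitting argument, used for instance by [Bally and Caramellino (2016)].

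**Lemma 5.1.** *Let $F:[0,1]^d\to\mathbb R^D$ be of class $C^1$. Let $|h|\le1$, with $h$ orthogonal to all polynomials in $F$ of degree at most $m$. For $|\theta|\le1/2$, let $Y_\theta=\sum_{i\le K}F(\mathbf U_i)$, where the $\mathbf U_i$ are iid with density $1+\theta h$. Then the laws of $Y_\theta$ and $Y_0$ are within $CK^{(1-m)/2}$ in total variation, with $C=C(F,m)$.*

*Proof.* We may assume that $F$ is nonconstant and that its range affinely spans $\mathbb R^D$. Its partial derivatives then span $\mathbb R^D$, so $(\mathbf u_1,\dots,\mathbf u_D)\mapsto\sum_iF(\mathbf u_i)$ is a submersion at some interior point. Both sampling densities are at least $1/2$. Hence the law of any sum of $D$ independent terms, of either type, dominates $c\pi$, where $\pi$ is a fixed smooth compactly supported density with finite Fisher information.

Grouping terms, we see that the law of any sum of $K-1$ terms is, up to mass $Ce^{-cK}$, the convolution of $\pi^{*l}$ with a probability measure, where $l=\lfloor cK\rfloor$.

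The score of $\pi^{*l}$ is a conditional expectation of the mean of $l$ iid centred scores. So its first derivatives have $\mathbb L_1$ norm $O(l^{-1/2})$. Splitting the convolution into $m+1$ factors shows that its derivatives of order $m+1$ have $\mathbb L_1$ norm $O(l^{-(m+1)/2})$.

The two types of terms have the same moments up to order $m$. By Taylor's formula, replacing one term changes the law of the sum by $O(K^{-(m+1)/2})$. We conclude after $K$ replacements. □

**Proof of Theorem 3.1.** For small $|\theta|$, the density $1+\theta\Psi_{\tau,\mathbf 0,1}$ lies in $\mathcal F$. Its entropy is strictly concave in $\theta$ and maximal at 0. Le Cam's two-point bound, at a small $\theta_0>0$ and at $\theta_0+n^{-1/2}$, gives $\mathcal R_1\ge cn^{-1/2}$.

Let $z=1$ for (i) and $z=\log n$ for (ii), and put $\varphi=(\varepsilon(z)/n)^{2\sigma/(2\sigma+1)}$. It remains to prove that $\mathcal R_1\ge c\varphi$ when $\varphi\ge n^{-1/2}$.

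Let $j$ be the smallest level with $N_j\ge(n/\varepsilon(z))^{1/(2\sigma+1)}$. Set $\bar K=n/N_j$ and $\rho^2=\gamma N_j^{-2\sigma}\asymp\gamma\varphi$, where $\gamma\le1$ is a small constant. Then $\rho$ decays polynomially in $n$, and $\bar K\rho^2\le\gamma\varepsilon(z)$. Distinguishing $z\le L$ from $z>L$, we get
$$L\min(\bar K\rho^2,\bar K^2\rho^4)\le4\gamma z. \tag{5.2}$$

*Choice of $h$.* For the Haar basis, take $h=\Psi_{0,\mathbf 0,1}$.

For a smooth basis, let $F$ list the restrictions to $[0,1]^d$ of the finitely many relevant integer translates of the scaling function. On each cell of level $j$, the elements of $V_j$ are, after rescaling, linear combinations of the components of $F$. The condition on $L$ ensures that $\bar K\ge n^c$. Choose $m\ge1$ such that $N_j\bar K^{(1-m)/2}\le n^{-7}$. Take a nonzero $h\in C_c^\infty((0,1)^d)$ as in Lemma 5.1, which imposes only finitely many linear constraints.

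The wavelet coefficients of $f_\xi$ then vanish at the levels $i<j$. At the levels $i\ge j$ they are $O(\rho\,2^{-(i-j)R}N_i^{-1/2})$, by the vanishing moments. Since $s<R$, the Besov norm of $f_\xi$ is at most $C\sqrt\gamma$. This also holds in the Haar case. For small $\gamma$, all the densities (2.1) with $|\xi_I|\le4$ thus belong to $\mathcal F$.

*Locality.* At a point $\mathbf x$, the estimator uses wavelets of levels $i\ge j$ that are supported in a set $\mathcal S_{\mathbf x}$ of at most $CL$ cells of level $j$. We can choose this set to depend only on the cell of $\mathbf x$. All coarser empirical coefficients are linear in the $\hat\alpha_{j,\mathbf k}$.

Let $\mathcal G_{\mathbf x}$ be generated by $\mathcal L$ and by the observations in $\mathcal S_{\mathbf x}$. In the Haar case, $\hat f(\mathbf x)$ is $\mathcal G_{\mathbf x}$-measurable. In the smooth case, it depends in addition on the sums of the rescaled $F$ over each part of the sample in each cell outside $\mathcal S_{\mathbf x}$.

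*The counts.* There is an event $\Gamma\in\mathcal L$, of probability tending to 1, on which the exponent in Proposition 2.1 is at most $C\gamma z+1$ for every $\mathcal S_{\mathbf x}$. Here $C$ does not depend on $\gamma$.

If $\bar K\ge\log^2n$, which is always so in the smooth case, let $\Gamma$ be the event that each part has between $\bar K/6$ and $2\bar K/3$ observations in each cell. The claim follows from Chernoff's bound and (5.2).

If $\bar K<\log^2n$, let $\Gamma$ be the event that, for all $\mathbf x$,
$$\sum_{I\in\mathcal S_{\mathbf x}}K_I(K_I-1)\le2|\mathcal S_{\mathbf x}|\bar K^2+36\log^6n .$$
To bound the probability of its complement, we may replace the counts by independent Poisson variables, at the cost of a factor $C\sqrt n$. All of them are at most $6\log^2n$, except with probability $e^{-c\log^2n}$. The summands truncated accordingly lie in $[0,36\log^4n]$ and have mean at most $\bar K^2$. By Chernoff's bound, each of the at most $N_j\le n^2$ inequalities for the truncated sums fails with probability at most $e^{-\log^2n}$. Since $\bar K\rho^2\le1$ and $\rho^4\log^6n\to0$, the claim again follows from (5.2).

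*Comparison of the three laws.* Put
$$G_{\mathbf x}=\min\big(\chi(\hat f(\mathbf x)),n^3\big)\mathbf 1_\Gamma,\qquad Z_{\mathbf x}=\mathbb E_0(G_{\mathbf x}|\mathcal G_{\mathbf x}),\qquad G=\int G_{\mathbf x}\,d\mathbf x\le|\hat H| .$$
We have $|\mathbb E_kG_{\mathbf x}-\mathbb E_kZ_{\mathbf x}|\le n^{-3}$ for $k=1,2$. In the Haar case, $Z_{\mathbf x}=G_{\mathbf x}$. In the smooth case, Lemma 5.1 shows that, on $\Gamma$, the conditional laws of the outside sums under $\mathbb P_k$ and $\mathbb P_0$ are within $Cn^{-7}$ in total variation.

Apply Proposition 2.1 to $Z_{\mathbf x}$, and then the Cauchy–Schwarz inequality over $\mathcal L$ and $\mathbf x$. This gives
$$\mathbb E_1G-n^{-3}\le\Big(e^{C\gamma z+1}\;\mathbb E_0|\hat H|\;\big(\mathbb E_2|\hat H|+n^{-3}\big)\Big)^{1/2}. \tag{5.3}$$

*Conclusion.* We have $-H(f_\xi)\ge c_1\rho^2$ under $\mathbb P_1$, where $c_1>0$ depends only on $h$, and $0\le-H(f_\xi)\le16\rho^2$ under both mixtures. Suppose that $\mathcal R_1\le c_1\rho^2/8$. Then $\mathbb E_2|\hat H|\le C\rho^2$. By Markov's inequality, $c_1\rho^2/2\le-\hat H\le1$ with $\mathbb P_1$-probability at least $3/4$.

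On this event, $\|\hat f\|_1\le C$, because $|y|\le C(1+\chi(y))$. Condition 1 of Definition 3.1 then gives $\|\hat f\|_\infty\le Cn^2$, so the truncation at $n^3$ is inactive. Hence $\mathbb E_1G\ge c_1\rho^2/4$, and (5.3) yields
$$\mathbb E_0|\hat H|\ge c\rho^2e^{-C\gamma z}.$$
For $z=1$, this proves (i), since $\mathcal R_1\ge\mathbb E_0|\hat H|$. For $z=\log n$, choose $\gamma$ with $C\gamma\le\eta/2$. The last display then contradicts the hypothesis of (ii), so $\mathcal R_1>c_1\rho^2/8$. □

**Tools for the upper bounds.** We may assume that $p\ge2$, and we put $z_n=(5p+2)\log n$. Let $f_j$ be the projection of $f$ on $V_j$, and let $g_j=f_{j+1}-f_j$. With $\sigma'=\sigma-(1/r-1/2)_+$, every $f\in\mathcal F$ satisfies
$$\|g_j\|_r\le CN_j^{-\sigma},\qquad\|g_j\|_\infty\le CN_j^{-(\sigma-1/r)},\qquad\|g_j\|_2\le CN_j^{-\sigma'}. \tag{5.4}$$
Since $\sigma>1/r$, we have $\sigma'=\sigma$ if $\sigma\le1/2$, and $\sigma'>1/2$ otherwise.

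Let $\nu(v)$ be the centred mean of $v(\mathbf X_i)$ over the sample or over one of its parts. By Bernstein's inequality, with probability at least $1-2e^{-z}$,
$$|\nu(v)|\le C\big(\|v\|_2\sqrt{z/n}+\|v\|_\infty z/n\big). \tag{5.5}$$
Let $V\subseteq V_j$ have dimension $\ell$. By Talagrand's inequality in the form of [Bousquet (2002)], with probability at least $1-e^{-z}$,
$$\sup_{v\in V,\ \|v\|_2\le1}|\nu(v)|\le C\big(\sqrt{(\ell+z)/n}+z\sqrt{N_j}/n\big). \tag{5.6}$$

Finally, $|\chi(y')-\chi(y)-(y'-y)\log y|\le C(y'-y)^2$ for $y\in[c_*,C_*]$ and all real $y'$. This is Taylor's formula if $y'\ge c_*/2$, and it follows from $|y'-y|\ge c_*/2$ otherwise. Thus, if $\int\hat f=1$,
$$\Big|\hat H-H(f)+\int(\hat f-f)\log f\Big|\le C\|\hat f-f\|_2^2. \tag{5.7}$$

**Proof of Theorem 3.2.** We first show that the wavelet coefficients of $\log f$ at level $j$ have $\ell_2$ norm at most $CN_j^{-\sigma'}$. For the Haar basis, this follows from $\log f_j\in V_j$ and $\|\log f-\log f_j\|_2\le\|f-f_j\|_2/c_*$.

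A smooth basis characterizes the classical space $B^{d\sigma'}_{2,\infty}$. For $t>0$, composition with a smooth function vanishing at 0 maps bounded subsets of $B^t_{2,\infty}\cap\mathbb L_\infty$ to bounded subsets of $B^t_{2,\infty}$ [Bahouri *et al.* (2011), Theorem 2.87]. We apply this to an extension of $f$ to $\mathbb R^d$ and to a function equal to $\log$ on $[c_*,C_*]$.

By (5.5) and (5.6) with $z=z_n$, outside an event of probability $Cn^{-5p}$:

- all the empirical wavelet coefficients in (3.1) are within $\lambda/2$ of their means;
- the component of $\hat f-f$ in $V_{j_*}$ has squared norm at most $C(N_{j_*}+\log n)/n$.

The exceptional event is negligible, because $\|\hat f\|_2^2\le Cn$. Outside it, thresholding estimates each coefficient $\beta_{j,\mathbf k,u}$ with an error of at most $\frac32\min(|\beta_{j,\mathbf k,u}|,\lambda)$. The component of $\hat f-f$ at a level $j\ge j_*$ therefore has norm at most $C\min(\|g_j\|_2,\lambda\sqrt{N_j})$. This also holds for $j>j_1$, where $\lambda\sqrt{N_j}\ge c$.

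The contribution of $V_{j_*}$ to the integral in (5.7) is $\nu(v)$, where $v$ is the projection of $\log f$ on $V_{j_*}$. Since $\|v\|_\infty\le C$, we obtain
$$[\hat H-H(f)]_p\le C\Big(n^{-1/2}+\frac{N_{j_*}}n+\sum_{j\ge j_*}N_j^{-\sigma'}\min\big(\|g_j\|_2,\lambda\sqrt{N_j}\big)\Big).$$
By (5.4), the sum is $O(N_{j_*}^{-2\sigma'})$, which proves (ii). It is also $O(\lambda^{4\sigma/(2\sigma+1)})$ if $\sigma<1/2$ and $O(\lambda)$ if $\sigma>1/2$, and it vanishes for $f=1$. This proves the upper bounds in (i). The lower bound follows from Theorem 3.1(ii) with $L=1$. □

**Proof of Theorem 3.3.** For the Haar basis, $g_j$ is orthogonal to every function of $f_j$. Taylor's formula gives
$$H(f_{j_0})-H(f)=\sum_{j\ge j_0}\Delta_j,\qquad\Delta_j=\int g_j^2\omega_j,\qquad\omega_j=\int_0^1\frac{1-t}{f_j+tg_j}\,dt .$$
Put $S_{j,B}=\int_Bg_j^2W_j$. We omit the index $B$ when $B=[0,1]^d$.

Let $(\varphi,z_0)=(\varphi_n(L),1)$ for choice (a), and $(\varphi,z_0)=(\varphi^*_n(L),\log n)$ for choice (b). Write $\bar\varphi=n^{-1/2}+\varphi$. If $\sigma<1/2$, let $J$ be the largest level with $N_J\le\varphi^{-1/(2\sigma)}$, so that $j_0\le J\le j_3$. If $\sigma\ge1/2$, let $J=j_0-1$.

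Set $\delta_j(z)=(\sqrt{L_jz}+z)/n$. There are $N_j/L_j$ blocks of level $j$. For $z\le\log n$, the quantity $(N_j/L_j)\delta_j(z)$ equals $N_j\varepsilon(z)/n$ if $N_j\ge L$, and is at most $2\sqrt{N_jz}/n$ otherwise. Since $Lz_0\le n$,
$$\sum_{j=j_0}^J\frac{N_j}{L_j}\,\delta_j(z_0)+\sum_{j>J}\|g_j\|_2^2\le C\bar\varphi. \tag{5.8}$$

*The weights.* Let $j\le j_2$. The mean of $a_{t,\mathbf x}(\mathbf X_1)$ is $\bar a=(f_j+tg_j)(\mathbf x)/N_{j+1}$. From the identity
$$(k+1)\int_0^1(1-w\bar a)^k\,dw=\frac{1-(1-\bar a)^{k+1}}{\bar a}$$
we get $\|\mathbb EW_j-\omega_j\|_\infty\le Ce^{-c\log^2n}$.

Let $K$ be the count of part 3 in $I_{j+1}(\mathbf x)$. Since $a_{t,\mathbf x}\ge2^{-d}$ on this cell,
$$0\le W_j(\mathbf x)\le \frac{Cn}{N_j(K+1)}. \tag{5.9}$$
Deleting the factor of $\mathbf X_i$ changes $W_j$ only on the cell $I_j(\mathbf X_i)$. The change at $\mathbf x$ is at most $Cn/(N_j(K'+1)^2)$, where $K'$ is the count $K$ without $\mathbf X_i$. The binomial law gives $[(K'+1)^{-2}]_p\le C(N_j/n)^2$.

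Hence, for every $j\le j_3$, this deletion changes $S_j$ by a variable with $[\,\cdot\,]_p\le C\|g_j\|_\infty^2/n$. The martingale differences of $S_j$ satisfy the same bound, up to a factor 2. Burkholder's inequality gives $[S_j-\mathbb ES_j]_p\le C\|g_j\|_\infty^2n^{-1/2}$.

For $j>j_2$ there is an additional bias, of at most $\int g_j^2|\omega_j-\omega_{j_2}|$. If $\sigma>1/4$, its sum over $j$ is $O(N_{j_2}^{-2\sigma'})=O(n^{-1/2})$. If $\sigma\le1/4$, then $r>4$. Using $|\omega_j-\omega_{j_2}|\le C\sum_{i\ge j_2}|g_i|$ and $L\le n$, we bound the sum by
$$C\Big(\sum_{i\ge j_2}\|g_i\|_3\Big)^3\le CN_{j_2}^{-3\sigma}\le Cn^{-3\sigma/(2\sigma+1)}\le C\varphi .$$
Altogether,
$$\sum_{j=j_0}^J[S_j-\Delta_j]_p\le C\bar\varphi. \tag{5.10}$$

*The block statistics.* Let $e^{(k)}=\hat g_j^{(k)}-g_j$. Apply (5.5) to the indicators of the cells. With probability at least $1-e^{-z_n}$, every histogram of level $j\le j_3+1$, computed on the sample or on a part, is within
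$$C\big(\sqrt{N_j\log n/n}+N_j\log n/n\big) \tag{5.11}$$
of $f_j$ in the uniform norm. On this event, (5.11) also bounds $\|e^{(k)}\|_\infty$, and (5.9) gives $W_j\le C$ for all $j$.

Let $B$ be a block of level $j\in[j_0,j_3]$ or the whole cube, and let $\ell$ be its number of cells. Then $N_j\le n\sqrt\ell/\log^2n$. We claim that, for $1\le z\le z_n$, with probability at least $1-Ce^{-z}$,
$$|T_{j,B}-S_{j,B}|\le C\Big(\sqrt{S_{j,B}\,z/n}+\frac{\sqrt{\ell z}+z}n\Big). \tag{5.12}$$
Indeed,
$$T_{j,B}-S_{j,B}=\int_Bg_jW_j\,(e^{(1)}+e^{(2)})+\int_BW_je^{(1)}e^{(2)}.$$
For any function $v$, we have $\int ve^{(k)}=\nu(Q_jv)$ on part $k$. Here $Q_j$ is the projection on the wavelets of level $j$, and $\|Q_jv\|_\infty\le2\|v\|_\infty$.

Conditionally on part 3, (5.5) bounds the first integral by $C(\sqrt{S_{j,B}z/n}+z/n)$. Next, (5.6) and (5.11) give
$$\|e^{(1)}\mathbf 1_B\|_2\le C\sqrt{(\ell+z)/n},\qquad \|e^{(1)}\|_\infty\le C(1+\sqrt\ell/\log n).$$
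Conditionally on parts 1 and 3, (5.5) then bounds the second integral by $C(\sqrt{\ell z}+z)/n$. This proves (5.12), with a constant depending only on $p,d,c_*,C_*$.

Both $|T_{j,B}|$ and $S_{j,B}$ are always at most $n^4$, so we may integrate these tail bounds. Using $C\sqrt{Sz/n}-S\le C^2z/n$, we obtain, for every block $B$,
$$[\min(T_{j,B},0)]_p\le C\delta_j(1),\qquad[T_j-S_j]_p\le C\Big(\frac{\|g_j\|_2}{\sqrt n}+\frac{\sqrt{N_j}}n\Big). \tag{5.13}$$

Let $\Omega$ be the event on which (5.11) holds, $\|\hat f_{j_0}-f_{j_0}\|_2^2\le CN_{j_0}/n$, and
$$|T_{j,B}-S_{j,B}|\le(S_{j,B}+t_j)/2\quad\text{for all blocks.}$$
For $\kappa$ large, (5.6) and (5.12) give $\mathbb P(\Omega^c)\le Cn^{-5p}$. Since $\hat f$ is a density in $V_{j_3+1}$, we have $|\hat H|\le C\log n$, so $\Omega^c$ is negligible.

On $\Omega$, both choices satisfy $A_{j,B}\le2S_{j,B}+t_j$. Choice (b) also satisfies
$$|A_{j,B}-T_{j,B}|\le t_j,\qquad A_{j,B}\le3S_{j,B}. \tag{5.14}$$

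*Solvability of (3.2) on $\Omega$.* We show by induction that $\frac34c_*\le\hat f_j\le\frac32C_*$. For $j=j_0$ this follows from (5.11). Suppose it holds at level $j$. As long as $c_{j,B}\|v_j\|_\infty\le c_*/4$, the left side of (3.2) is continuous in $c_{j,B}$, vanishes at 0, and is at least $c_{j,B}^2\int_Bv_j^2/(4C_*)$.

For $j\le j_2$, the inequality $\hat g_j^{(1)}\hat g_j^{(2)}\le v_j^2$ gives $A_{j,B}\le C\int_Bv_j^2$. Moreover, $\sum_{j=j_0}^{j_2}\|v_j\|_\infty=o(1)$ by (5.4) and (5.11). So (3.2) has a solution $c_{j,B}\le C$.

For $j>j_2$, we have $v_j^2=1$ and
$$A_{j,B}/|B|\le C\big(\|g_j\|_\infty^2+N_j\varepsilon(\log n)/n+\sqrt{\log n/n}\big).$$
Since $N_{j_3}\varepsilon(\log n)/n\le2/\log n$, the square roots of the right side have sum $o(1)$ over $j_2<j\le j_3$. So (3.2) has a solution $c_{j,B}\le C\sqrt{A_{j,B}/|B|}$.

The uniform norms of all the increments thus add up to $o(1)$, uniformly over $\mathcal F$. This closes the induction. On $\Omega$ the truncation in (1.1) is therefore inactive, and $\hat H=H(\hat f_{j_0})-\sum_{j,B}A_{j,B}$.

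*Conclusion.* For $j>J$, both $\Delta_j$ and $\sum_BA_{j,B}$ are at most $C\|g_j\|_2^2$ on $\Omega$, by the definition of (a) or by (5.14). Hence, on $\Omega$,
$$\begin{aligned}|\hat H-H(f)|\le{}&|H(\hat f_{j_0})-H(f_{j_0})|+C\sum_{j>J}\|g_j\|_2^2\\&+\sum_{j=j_0}^J\Big(\sum_B|A_{j,B}-T_{j,B}|+|T_j-S_j|+|S_j-\Delta_j|\Big).\end{aligned}$$
The first term contributes $O(n^{-1/2})$, by (5.7) applied to $f_{j_0}$. Each $|A_{j,B}-T_{j,B}|$ contributes $O(\delta_j(z_0))$, by (5.13) for choice (a) and by (5.14) for choice (b). Since $\sqrt{N_j}/n\le(N_j/L_j)\delta_j(z_0)$, the bounds (5.8), (5.10) and (5.13) give $[\hat H-H(f)]_p\le C\bar\varphi$.

Finally, choice (b) does not depend on $s$. Applying its bound with $s>d/2$ gives $\mathbb E_0|\hat H|\le Cn^{-1/2}$. □

## References

[Bahouri *et al.* (2011)] Bahouri H., Chemin J.-Y., Danchin R., *Fourier Analysis and Nonlinear Partial Differential Equations*, Springer, Heidelberg, 2011.

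[Bally and Caramellino (2016)] Bally V., Caramellino L., *Asymptotic development for the CLT in total variation distance*, Bernoulli **22** (2016), 2442–2485.

[Bickel and Ritov (2003)] Bickel P.J., Ritov Y., *Nonparametric estimators which can be "plugged-in"*, Ann. Statist. **31** (2003), 1033–1053.

[Birgé and Massart (1995)] Birgé L., Massart P., *Estimation of integral functionals of a density*, Ann. Statist. **23** (1995), 11–29.

[Bousquet (2002)] Bousquet O., *A Bennett concentration inequality and its application to suprema of empirical processes*, C.R. Math. Acad. Sci. Paris **334** (2002), 495–500.

[Brown and Low (1996)] Brown L.D., Low M.G., *A constrained risk inequality with applications to nonparametric functional estimation*, Ann. Statist. **24** (1996), 2524–2535.

[Cai (2008)] Cai T.T., *On information pooling, adaptability and superefficiency in nonparametric function estimation*, J. Multivariate Anal. **99** (2008), 421–436.

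[Cai and Low (2006)] Cai T.T., Low M.G., *Optimal adaptive estimation of a quadratic functional*, Ann. Statist. **34** (2006), 2298–2325.

[Chesneau *et al.* (2017)] Chesneau C., Navarro F., Serea O.S., *A note on the adaptive estimation of the differential entropy by wavelet methods*, Comment. Math. Univ. Carolin. **58** (2017), 87–100.

[Cohen *et al.* (1993)] Cohen A., Daubechies I., Vial P., *Wavelets on the interval and fast wavelet transforms*, Appl. Comput. Harmon. Anal. **1** (1993), 54–81.

[Goldstein and Messer (1992)] Goldstein L., Messer K., *Optimal plug-in estimators for nonparametric functional estimation*, Ann. Statist. **20** (1992), 1306–1328.

[Hall *et al.* (1998)] Hall P., Kerkyacharian G., Picard D., *Block threshold rules for curve estimation using kernel and wavelet methods*, Ann. Statist. **26** (1998), 922–942.

[Han *et al.* (2020)] Han Y., Jiao J., Weissman T., Wu Y., *Optimal rates of entropy estimation over Lipschitz balls*, Ann. Statist. **48** (2020), 3228–3250.

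[Ingster (1987)] Ingster Yu.I., *Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics*, Theory Probab. Appl. **31** (1987), 333–337.

[Kerkyacharian and Picard (1996)] Kerkyacharian G., Picard D., *Estimating nonquadratic functionals of a density using Haar wavelets*, Ann. Statist. **24** (1996), 485–507.

[Laurent (1996)] Laurent B., *Efficient estimation of integral functionals of a density*, Ann. Statist. **24** (1996), 659–681.

[McGrath and Mukherjee (2022)] McGrath S., Mukherjee R., *Nuisance function tuning and sample splitting for optimally estimating a doubly robust functional*, arXiv:2212.14857.

[Mukherjee *et al.* (2015)] Mukherjee R., Tchetgen Tchetgen E., Robins J., *Lepski's method and adaptive estimation of nonlinear integral functionals of density*, arXiv:1508.00249.
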